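# Why the Gaussian kernel has so small a variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional variance is the measure of uncertainty that a Gaussian process reports. Karvonen and Oates (2026) showed that for the Gaussian kernel it decays factorially on a whole interval, wherever the inputs lie, and likewise in higher dimensions if the inputs contain a grid. We give a short proof by linear algebra. The variance is a quotient of two determinants whose Cauchy–Binet expansions can be compared term by term. The factorial appears because $n$ distinct positive integers have product at least $n!$. No function space, derivative, Fourier transform or interpolation error formula is used. The resulting univariate bound is smaller than the original by the factor $2^{n+1}$, and its constant is optimal for every $n$. We also shorten the proof of the companion theorem on analytic kernels and noisy data.

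## 1 Introduction

The kernel of a Gaussian process decides how much an observation at one input reveals about other inputs. Under the *Gaussian kernel*

$$
k(x,y)=\exp\bigg(-\frac{\lVert x-y\rVert_2^2}{2\ell^2}\bigg),\qquad x,y\in\mathbb R^d,\quad \ell>0, \tag{1.1}
$$

a few observations reveal a great deal. Karvonen and Oates (2026, Theorems 3.1 and 3.2) base their case against this kernel on the following theorem. If the data are noiseless and the inputs $X_n\subset D\subset[a,b]^d$ contain a Cartesian grid with $m$ points in each direction, then the conditional variance satisfies

$$
\sup_{x\in D}\mathbb V(x\mid\mathcal D_n)\le 2d\bigg(\frac{\sqrt2\,(b-a)}{\ell}\bigg)^{2m}\frac1{m!}. \tag{1.2}
$$

For $d=1$ every set of inputs is a grid, with $m=n$. This article gives a simpler proof of (1.2).

### 1.1 Contributions

**A proof with one inequality.** For $d=1$ we show that

$$
\mathbb V(x\mid\mathcal D_n)\le\frac1{n!}\prod_{i=1}^n\bigg(\frac{x-x_i}{\ell}\bigg)^2. \tag{1.3}
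$$

The proof starts from the matrix formula that defines the variance and uses the exponential series and two textbook determinant identities. These show that the variance *equals* the product in (1.3) times a weighted average of numbers $1/(p_1\cdots p_n)$, where $p_1<\dots<p_n$ are positive integers. The only estimate is $p_1\cdots p_n\ge n!$. Passing to grids gives (1.2) without the factors $2$ and $\sqrt2$ (Theorems 3.1 and 3.2).

**Analytic kernels.** Karvonen and Oates (2026, Theorems 3.5 and 4.3) also prove a statement without a rate, which allows noise and any exponentially decaying spectral density. We give a separate short proof of it (Theorem 4.1). One application of Montel's theorem replaces their derivative estimates, their construction of weights that average out the noise, and their use of Dini's theorem.

### 1.2 Proofs of the bound in the literature

Karvonen and Oates identify the variance with a worst-case error in a reproducing kernel Hilbert space and compare the optimal predictor with polynomial interpolation. They then apply the interpolation remainder formula, bound the $n$th derivatives of functions in the Hilbert space, and finish with Stirling's formula.

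The shortest earlier argument that we know is the spectral form of this idea, due to Yarotsky (2013a, inequality (22) in the arXiv version). It writes the variance as a minimum over weights of a Fourier integral, inserts the Lagrange weights, and bounds the integrand by the Hermite–Genocchi formula. To reach (1.2) one then evaluates the $2n$th Gaussian moment and estimates a central binomial coefficient. Both arguments have to choose a suboptimal predictor and analyse its error, and both lose the factor $2^{-n}\binom{2n}{n}$ against (1.3). Our proof of (1.3) involves no predictor.

Heavier tools are known to remove the exponential loss. Karvonen (2022) reduces it to a factor $e^{O(\sqrt n)}$ by weighted polynomial interpolation and estimates for Laguerre polynomials. Closest to our approach is Yarotsky (2013b), who writes the error of Gaussian interpolation as a quotient of determinants of exponentials. He treats the quotient by the Harish-Chandra–Itzykson–Zuber integral over the unitary group and eigenvalue interlacing. Applied to a kernel translate, that analysis gives (1.3) on $[a,b]$ up to a factor independent of $n$. One can also derive (1.3) from the isometry theorem of Newman and Shapiro (1966) for the Fock space. Our contribution is therefore the elementary argument, and we claim no novelty for the rate.

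The Cauchy–Binet formula has been used in this area before. Yarotsky (2013a, Lemma 2) applies it to a quotient of Gram determinants on the way to a *lower* bound on the variance. Barthelmé and Usevich (2021) use it to study kernel matrices as $\ell\to\infty$. Gilles (2026) bounds a single Gram determinant by combining it with Hadamard's inequality and, as we do, with a lower bound on the $j$th smallest index. We have not seen the termwise comparison of numerator and denominator, which becomes possible once the origin is placed at the prediction point. Our passage to $d>1$ is a condensed form of the standard tensor product argument that Karvonen and Oates use.

For analytic kernels, the vanishing of the variance away from noiseless data goes back at least to Vazquez and Bect (2010) and Yarotsky (2013a, Theorem 1). Like Karvonen and Oates, we rely on the identity theorem. Combining it with Montel's theorem is the classical way to prove Vitali's convergence theorem.

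## 2 Gaussian processes

Let $k$ be a strictly positive-definite kernel on $\mathbb R^d$, such as (1.1) (Wendland, 2005, Chapter 6). The data $\mathcal D_n$ are observations of a Gaussian process with covariance $k$ at the inputs $X_n=\{x_1,\dots,x_n\}$, with independent Gaussian noise of variance $\sigma^2\ge0$. Inputs are pairwise distinct throughout. Put $\mathsf K_n=(k(x_i,x_j))_{i,j=1}^n$ and $\mathsf k_n(x)=(k(x,x_i))_{i=1}^n$. The conditional variance is (Rasmussen and Williams, 2006, Chapter 2)

$$
\mathbb V_\sigma(x\mid\mathcal D_n)=k(x,x)-\mathsf k_n(x)^\top(\mathsf K_n+\sigma^2\mathsf I_n)^{-1}\mathsf k_n(x). \tag{2.1}
$$

We omit the subscript when $\sigma=0$.

The variance lies in $[0,k(x,x)]$ and does not decrease when inputs are discarded. Indeed, completing the square shows that (2.1) is the minimum over $\mathsf u\in\mathbb R^n$ of $k(x,x)-2\mathsf u^\top\mathsf k_n(x)+\mathsf u^\top(\mathsf K_n+\sigma^2\mathsf I_n)\mathsf u$, and discarding $x_i$ imposes the constraint $u_i=0$. These two facts are not needed for (1.3).

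## 3 Why the variance is small

In this section $k$ is the Gaussian kernel (1.1) and $\sigma=0$.

### 3.1 Factorial decay

**Theorem 3.1 (Variance for $d=1$).** *Let $d=1$. For any inputs $x_1,\dots,x_n\in\mathbb R$ and any $x\in\mathbb R$,*

$$
\mathbb V(x\mid\mathcal D_n)\le\frac1{n!}\prod_{i=1}^n\bigg(\frac{x-x_i}{\ell}\bigg)^2.
$$

*In particular, if $X_n\subset D=[a,b]$, then*

$$
\sup_{x\in D}\mathbb V(x\mid\mathcal D_n)\le\bigg(\frac{b-a}{\ell}\bigg)^{2n}\frac1{n!}.
$$

*Proof.* The proof, a comparison of two determinants, is in Section 5.2. ∎

**Theorem 3.2 (Variance for $d\ge1$).** *Let $X_n\subset D\subset[a,b]^d$. Suppose that $X_n$ contains $X_1'\times\dots\times X_d'$, where each $X_j'\subset\mathbb R$ has $m$ elements. Then*

$$
\sup_{x\in D}\mathbb V(x\mid\mathcal D_n)\le d\bigg(\frac{b-a}{\ell}\bigg)^{2m}\frac1{m!}.
$$

*If $X_n$ equals the grid, this holds with $m=n^{1/d}$.*

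*Proof.* Section 5.2 reduces the claim to Theorem 3.1. ∎

The right-hand side of (1.2) is $2^{m+1}$ times this bound, so (1.2) follows for all $d$, $m$ and $\ell$.

**Proposition 3.3 (Sharpness).** *Let $d=1$ and fix $X_n$ and $x\notin X_n$. The ratio of the two sides of (1.3) tends to $1$ as $\ell\to\infty$.*

*Proof.* One term dominates both determinants; details are in Section 5.2. ∎

Taking $x=b$ and inputs close to $a$, we see that neither bound in Theorem 3.1 can be improved by a factor that depends only on $n$. Limits of this kind are known for general smooth kernels (Barthelmé and Usevich, 2021).

### 3.2 Condition numbers

The improvement carries over to the ill-conditioning result of Karvonen and Oates (2026, Corollary 3.7), by the same standard link between variance and eigenvalues. Write $\operatorname{cond}=\lambda_{\max}/\lambda_{\min}$.

**Corollary 3.4.** *In the setting of Theorem 3.2, let $x_{n+1}\in D\setminus X_n$. Then*

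$$
\operatorname{cond}(\mathsf K_{n+1})\ge\frac1d\bigg(\frac{\ell}{b-a}\bigg)^{2m}m!.
$$

*For $d=1$ this holds with $m=n$ for arbitrary inputs in $[a,b]$.*

*Proof.* The last diagonal entries of $\mathsf K_{n+1}$ and $\mathsf K_{n+1}^{-1}$ are $1$ and, by block inversion, $1/\mathbb V(x_{n+1}\mid\mathcal D_n)$. They are at most $\lambda_{\max}$ and $1/\lambda_{\min}$, respectively. Multiply these inequalities and apply Theorem 3.2. ∎

For $21$ points in $[0,1]$ and $\ell=2$, the lower bound rises from about $1.3\times10^{24}$ to about $2.7\times10^{30}$.

## 4 Analytic kernels

Theorem 3.1 uses the exact form of the Gaussian kernel. Convergence without a rate needs only analyticity, and it survives noise. Let

$$
(\mathcal F\Phi)(\omega)=(2\pi)^{-d/2}\int_{\mathbb R^d}\Phi(x)e^{-ix\cdot\omega}\,\mathrm dx.
$$

The next result is Theorem 4.3 of Karvonen and Oates (2026). Its Gaussian case is their Theorem 3.5.

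**Theorem 4.1 (Regression with an analytic kernel).** *Let $k(x,y)=\Phi(x-y)$ be strictly positive-definite, with $\Phi\colon\mathbb R^d\to\mathbb R$ continuous and integrable. Assume that $(\mathcal F\Phi)(\omega)\le Ce^{-\alpha\lVert\omega\rVert_2}$ on $\mathbb R^d$ for some $C,\alpha>0$. Let $X_n$ consist of the first $n$ terms of a sequence $(x_j)_{j=1}^\infty$ whose closure contains an open ball. Then, for every $\sigma\ge0$ and every non-empty compact $K\subset\mathbb R^d$,*

$$
\lim_{n\to\infty}\,\sup_{x\in K}\mathbb V_\sigma(x\mid\mathcal D_n)=0.
$$

*Proof.* Section 5.3 shows that a limit of conditional covariance functions is analytic and vanishes on the ball. ∎

## 5 Proofs

### 5.1 Two determinant identities

Both identities are in Horn and Johnson (2013, Section 0.8). First, for an invertible matrix $\mathsf A$ and a vector $\mathsf w$,

$$
\det(\mathsf A-\mathsf w\mathsf w^\top)=(1-\mathsf w^\top\mathsf A^{-1}\mathsf w)\det\mathsf A. \tag{5.1}
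$$

Second, the Cauchy–Binet formula states that, for real $a_{ip}$,

$$
\det\bigg(\sum_{p\ge1}a_{ip}a_{jp}\bigg)_{i,j=1}^n=\sum_P\Big[\det(a_{ip})_{1\le i\le n,\;p\in P}\Big]^2, \tag{5.2}
$$

where $P$ runs over the sets of $n$ positive integers. It holds whenever the series on the left converge: apply the finite formula to $p\le N$ and let $N\to\infty$.

### 5.2 Proofs for Section 3

**Proof of Theorem 3.1.** Put $t_i=(x_i-x)/\ell$ and $w_i=e^{-t_i^2/2}$. Then $k(x,x_i)=w_i$ and $k(x_i,x_j)=w_ie^{t_it_j}w_j$. Apply (5.1) to (2.1) and cancel the factors $w_i$ from the rows and columns:

$$
\mathbb V(x\mid\mathcal D_n)=\frac{\det(\mathsf K_n-\mathsf w\mathsf w^\top)}{\det\mathsf K_n}=\frac{\det(e^{t_it_j}-1)_{i,j=1}^n}{\det(e^{t_it_j})_{i,j=1}^n}.
$$

With $a_{ip}=t_i^{p-1}/\sqrt{(p-1)!}$, the exponential series reads

$$
e^{t_it_j}=\sum_{p\ge1}a_{ip}a_{jp}\qquad\text{and}\qquad e^{t_it_j}-1=\sum_{p\ge1}\frac{t_ia_{ip}}{\sqrt p}\cdot\frac{t_ja_{jp}}{\sqrt p}.
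$$

Write $\Delta_P=\det(a_{ip})_{1\le i\le n,\;p\in P}$ and apply (5.2) to both determinants. In each minor of the numerator, row $i$ has the extra factor $t_i$ and column $p$ the extra factor $1/\sqrt p$. Hence

$$
\mathbb V(x\mid\mathcal D_n)=t_1^2\cdots t_n^2\;\frac{\sum_P\Delta_P^2\prod_{p\in P}p^{-1}}{\sum_P\Delta_P^2}\le\frac{t_1^2\cdots t_n^2}{n!}, \tag{5.3}
$$

because $n$ distinct positive integers have product at least $n!$. If $x$ and the inputs lie in $[a,b]$, then $|t_i|\le(b-a)/\ell$, which gives the second claim. ∎

**Proof of Theorem 3.2.** Discard the inputs outside the grid, which does not decrease the variance. Fix $x\in D$. Let $v_j\in[0,1]$ be the univariate conditional variance at the $j$th coordinate of $x$ given the inputs $X_j'\subset[a,b]$. The kernel (1.1) is a product over coordinates, so $\mathsf K_n$, $\mathsf K_n^{-1}$ and $\mathsf k_n(x)$ are Kronecker products of their univariate counterparts. The quadratic form in (2.1) therefore factorises, and

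$$
\mathbb V(x\mid\mathcal D_n)=1-\prod_{j=1}^d(1-v_j)\le\sum_{j=1}^dv_j\le d\bigg(\frac{b-a}{\ell}\bigg)^{2m}\frac1{m!}.
$$

The first inequality is the union bound and the second is Theorem 3.1. ∎

This completes the proof of (1.2).

**Proof of Proposition 3.3.** Let $P_0=\{1,\dots,n\}$. Then $\Delta_{P_0}$ is a non-zero multiple of the Vandermonde determinant of $t_1,\dots,t_n$, so it does not vanish. As a function of $\ell$, each $\Delta_P^2$ is a constant times $\ell^{-2s(P)}$, where $s(P)=\sum_{p\in P}(p-1)$. For $P\ne P_0$ we have $s(P)\ge s(P_0)+1$. Thus, for $\ell\ge1$, the sum $\sum_{P\ne P_0}\Delta_P^2/\Delta_{P_0}^2$ is at most $\ell^{-2}$ times its finite value at $\ell=1$. The quotient of sums in (5.3) therefore tends to $\prod_{p\in P_0}p^{-1}=1/n!$. ∎

### 5.3 Proof for Section 4

We use three standard facts.

- A continuous, integrable, positive-definite $\Phi$ satisfies $\Phi(x)=\int e^{ix\cdot\omega}\rho(\omega)\,\mathrm d\omega$ with $\rho=(2\pi)^{-d/2}\mathcal F\Phi\ge0$ (Wendland, 2005, Chapter 6).
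- A uniformly bounded sequence of holomorphic functions on an open subset of $\mathbb C^d$ has a subsequence that converges, uniformly on compact sets, to a holomorphic function (Montel's theorem; Hörmander, 1990, Section 2.2).
- A real-analytic function on $\mathbb R^d$ that vanishes on an open ball vanishes identically (the identity theorem).

**Proof of Theorem 4.1.** Let $y_n$ maximise the continuous function $\mathbb V_\sigma(\cdot\mid\mathcal D_n)$ on $K$, and let $M_n\le\Phi(0)$ be the maximum. With $\mathsf u=(\mathsf K_n+\sigma^2\mathsf I_n)^{-1}\mathsf k_n(y_n)$ and $g_n(\omega)=e^{-iy_n\cdot\omega}-\sum_{j=1}^nu_je^{-ix_j\cdot\omega}$, define

$$
c_n(z)=k(z,y_n)-\sum_{j=1}^nu_jk(z,x_j)=\int_{\mathbb R^d}e^{iz\cdot\omega}g_n(\omega)\rho(\omega)\,\mathrm d\omega.
$$

The definition of $\mathsf u$ and an expansion of $|g_n|^2$ give

$$
c_n(y_n)=M_n,\qquad c_n(x_j)=\sigma^2u_j\quad(j\le n),\qquad\int_{\mathbb R^d}|g_n|^2\rho\,\mathrm d\omega+\sigma^2\lVert\mathsf u\rVert_2^2=M_n. \tag{5.4}
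$$

The integral extends $c_n$ holomorphically to $\{z\in\mathbb C^d:\lVert\operatorname{Im}z\rVert_2<\alpha/4\}$. On this set, (5.4) and the Cauchy–Schwarz inequality yield

$$
|c_n(z)|^2\le\Phi(0)\int_{\mathbb R^d}e^{\alpha\lVert\omega\rVert_2/2}\rho(\omega)\,\mathrm d\omega<\infty.
$$

By Montel's theorem, a subsequence of $(c_n)$ converges uniformly on compact sets to a holomorphic function $c$.

For $n\ge N$, (5.4) gives $\sum_{j=1}^Nc_n(x_j)^2\le\sigma^4\lVert\mathsf u\rVert_2^2\le\sigma^2\Phi(0)$. Letting $n\to\infty$ along the subsequence and then $N\to\infty$ shows that $\sum_jc(x_j)^2<\infty$. Hence $c(x_j)\to0$.

The inputs are dense in an open ball, so every neighbourhood of a point of that ball contains infinitely many of them. By continuity $c$ vanishes on the ball, and by the identity theorem it vanishes on $\mathbb R^d$. Therefore $M_n=c_n(y_n)\le\sup_K|c_n|\to0$ along the subsequence. Since $M_n$ is non-increasing, the whole sequence tends to zero. ∎
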